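# The Value of Higher-Order Memory in Simplicial Recurrent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Simplicial recurrent models keep hidden states on edges and triangles even when all data are observed and predicted at nodes. We determine what these states are worth. For the gated architecture STORM on a complex of order $K$, we ask how wide a local recurrent network must be to reproduce the node outputs if it keeps states only up to order $j<K$. This network may use arbitrary continuous rules, different at every simplex and time. On every complex, and for almost all weights of a STORM of sufficiently large constant width, the answer is a maximum-flow density in the time-expanded Hasse diagram. This holds up to constant factors in width and sequence length and a logarithmic factor in the receptive radius. In the worst case over complexes with $n$ nodes, for sequences of length $T$, the required width is

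$$\Theta\Big(\min\big\{T\,n^{(K-j-1)/K},\ (nT)^{(K-j)/(K+1)},\ n^{K-j}\big\}\Big),$$

with no logarithmic loss. One fixed STORM attains this bound even against approximation with constant error. In particular, for constant-length sequences edge states are worth a constant factor in width, whereas triangle states are worth $\sqrt n$.

## 1 Introduction

When higher-order structure gives a provable advantage over graphs is a basic question of topological deep learning (Papamarkou et al., 2024). The question is sharpest when the data live on nodes. Signals on edges and triangles are then computed from node signals and contain no new information.

STORM (Jebali et al., 2026) makes this question concrete for time series. It places boundary operators and Hodge Laplacians inside the gates of an LSTM and keeps a state on every simplex. In its traffic experiments, the higher-order inputs are averages of node measurements. Node forecasts nevertheless improve when edge states are added, and usually improve again with triangle states. Its authors leave open in which settings higher-order structure is most useful.

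We study the representational side of this problem. If the states above order $j$ are removed, how much wider must the remaining states become?

**Related works.** Expressivity results for topological networks mostly concern which complexes they distinguish (Bodnar et al., 2021; Eitan et al., 2025; Akbari et al., 2026). Such obstructions do not apply to a competitor that knows the complex. In network science, Peixoto et al. (2026) argue that graphs with unrestricted node functions subsume higher-order interactions, and Rommens et al. (2026) compare the two by description length. Those comparisons concern dynamics whose state variables are on nodes.

The closest work is Rohatgi et al. (2024). They construct static tasks that edge protocols solve with constant depth and memory, while node protocols need depth times memory $\Omega(\sqrt n)$. Their edge processors may apply arbitrary functions to all adjacent edge states. Loukas (2020) bounds the communication capacity of graph networks by cuts, and Razin et al. (2023) bound separation ranks for almost all weights under product aggregation. In control theory, disjoint paths give the generic rank of a linear system whose coefficients vary independently (van der Woude, 1991). Nonlinear structural results allow the functions to vary from node to node (Angulo et al., 2020).

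**Motivation.** These results do not say what higher-order memory is worth on a given complex, how its value grows with time, or whether orders beyond edges contribute. Nor can a path count simply be assumed for STORM, whose weights are shared across all simplices of an order and across time. For linear updates the count is wrong, because $\mathbf B_1\mathbf B_2=\mathbf 0$ hides all triangle states from the nodes.

**Contributions.**

- **C1. Every complex.** We characterize the required width by a flow density (Theorem 1). The main step shows that almost every choice of shared gate weights carries as many independent signals as there are disjoint paths, and makes them readable at nodes in constant time.
- **C2. Sharp rates.** We determine the worst-case width up to constants, for all orders and in all regimes of $n$ and $T$ (Theorem 2). The lower bound tolerates constant error and has a finite-precision version.
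- **C3. Consequences.** The hierarchy of STORM orders is polynomially strict. For contractive STORMs, however, memory at the top order is worth at most a logarithmic factor (Section 5).

## 2 Background

Fix $K\ge1$. Let $\mathcal K$ be an oriented simplicial complex of order at most $K$ on $n$ nodes. The *facets* of a $k$-simplex are its $(k-1)$-faces. The boundary matrices $\mathbf B_k$ define $\mathbf L_k^\downarrow=\mathbf B_k^\top\mathbf B_k$ and $\mathbf L_k^\uparrow=\mathbf B_{k+1}\mathbf B_{k+1}^\top$. The *Hasse diagram* joins each simplex to its facets. Its signed adjacency matrix is the Dirac operator $\mathbf D$, with blocks $\mathbf B_k$ and $\mathbf B_k^\top$.

Choose one vertex of each simplex as its *anchor*. The *distance* between two simplices is the graph distance between their anchors. Thus a simplex is within distance one of each of its faces. We write $[a]=\{1,\dots,a\}$.

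At time $t\ge1$ the input is $\mathbf X_t^{(0)}\in[-1,1]^{n\times d}$. It is lifted by averaging, $\mathbf X_t^{(k)}=\frac1{k+1}|\mathbf B_k|^\top\mathbf X_t^{(k-1)}$. A simplicial filter of degree $P$ is

$$\begin{aligned}\Phi^{(k)}[\mathbf Z]={}&\mathbf Z^{(k)}\mathbf\Theta+\sum_{p=1}^P\Big[(\mathbf L_k^\downarrow)^p\mathbf Z^{(k)}\mathbf\Theta_{1,p}+(\mathbf L_k^\uparrow)^p\mathbf Z^{(k)}\mathbf\Theta_{2,p}\Big]\\&+\sum_{p=0}^P\Big[(\mathbf L_k^\downarrow)^p\mathbf B_k^\top\mathbf Z^{(k-1)}\mathbf\Theta_{3,p}+(\mathbf L_k^\uparrow)^p\mathbf B_{k+1}\mathbf Z^{(k+1)}\mathbf\Theta_{4,p}\Big],\end{aligned}\tag{1}$$

where terms involving absent orders are zero. STORM keeps states $\mathbf h_t,\mathbf c_t$ with $H$ channels per simplex, initially zero. Each gate $g\in\{i,z,o,\tau\}$ has pre-activation $\mathbf G_g=\Phi_{X,g}[\mathbf X_t]+\Phi_{h,g}[\mathbf h_{t-1}]+\mathbf 1\mathbf b_g^\top$, with separate weights at each order. The update is

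$$\begin{gathered}\mathbf c_t=\mathbf f_t\odot\mathbf c_{t-1}+\sigma(\mathbf G_i)\odot\tanh\mathbf G_z,\qquad\mathbf h_t=\sigma(\mathbf G_o)\odot\tanh\mathbf c_t,\\ \mathbf f_t=\exp\big(-\Delta t/\operatorname{clamp}(\operatorname{softplus}\mathbf G_\tau,\tau_{\min},\tau_{\max})\big).\end{gathered}\tag{2}$$

Here $\sigma$ is the sigmoid, and $\Delta t>0$ and $0<\tau_{\min}\le\tau_{\max}<\infty$ are fixed. The output $y_{v,t}\in\mathbb R$ is a shared affine function of the hidden state at node $v$. We collect all weights in $\theta$ and put

$$\nu=2P+K+2.$$

An update at a simplex reads only states and inputs within distance $\nu$.

## 3 Lower-Order Networks and Hasse Flows

**Lower-order networks.** Fix $0\le j<K$, and call the simplices of order at most $j$ *sites*. An *order-$j$ network* of width $W\ge1$ and radius $r\ge1$ keeps a vector in $\mathbb R^W$ at each site, with a fixed initial value. At each time, every site computes its new vector from the previous vectors and current node inputs within distance $r$. Every node then computes its output from the new vectors within distance $r$.

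The maps must be continuous and are otherwise unrestricted. They may depend on the site, the time, the whole complex and $\theta$. Order-zero networks therefore include graph recurrent models with identifiers, positional encodings, local attention and any bounded number of layers per step.

Let $W_j^\varepsilon(T,r)$ be the least width of an order-$j$ network of radius $r$ whose outputs are within $\varepsilon$ of STORM's, at all nodes, at all times $t\le T$ and on all inputs. It depends on $\theta$ and $\mathcal K$. We write $W_j=W_j^0$.

**Hasse flows.** The *time-expanded Hasse diagram* has vertices $(\alpha,t)$ for $\alpha\in\mathcal K$ and $t\in[T]$. It has an arc $(\beta,t)\to(\alpha,t+1)$ if $\alpha=\beta$ or one is a facet of the other. Its *sources* are all pairs $(v,t)$ with $v$ a node. This is the construction of Ford & Fulkerson (1958), applied to the Hasse diagram.

For a set $R$ of simplices, let $\kappa_T(R)$ be the maximum number of vertex-disjoint paths from sources to $R\times\{T\}$. Delaying paths shows that $\kappa_T(R)$ is nondecreasing in $T$. Let $N_j(R,r)$ be the set of sites within distance $r$ of $R$. The *flow density* is

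$$\rho_j(T,r)=\max\Big\{1,\ \max_{\emptyset\ne R\subseteq\mathcal K}\frac{\kappa_T(R)}{|N_j(R,r)|}\Big\}.$$

It compares the number of values that can enter a region with the number of nearby sites available to hold them.

## 4 Theoretical Analysis

We first treat an arbitrary complex and then the worst case. Throughout, $C$ denotes a constant depending only on $K$ and $P$. The proofs are in Appendices A–C.

**Every complex.** The flow density bounds the width from both sides.

**Theorem 1 (Flow law).**

*(i) For every STORM, every complex, and all $T\ge1$, $r\ge1$ and $\gamma\ge2$,*

$$W_j\big(T,\ Cr(1+\log_\gamma n)\big)\le C\gamma(H+d)\,\rho_j(\nu T,r).$$

*(ii) Let $H\ge(4K+8)^2+1$ and $d\ge2$. Lebesgue-almost every $\theta$ has the following property. For every complex and all $j,T,r$, there is $\varepsilon>0$ such that*

$$W_j^\varepsilon(T+3K+3,\ r)\ge\rho_j\big(T,(2K+3)r\big).$$

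For fixed $H$ and $d$, taking $\gamma=2$ matches the bounds up to constants in width and time and a logarithm in radius. Taking $\gamma=n^\delta$ instead loses $n^\delta$ in width and only $O(1/\delta)$ in radius. Part (ii) applies with probability one to weights drawn from any density, simultaneously on all complexes. Its proof uses the node inputs to give every simplex, at every time, an algebraically independent gain.

**Sharp rates.** Define

$$\Lambda_{K,j}(n,T)=\min\big\{T\,n^{(K-j-1)/K},\ (nT)^{(K-j)/(K+1)},\ n^{K-j}\big\}.$$

**Theorem 2 (Order–width–time law).**

*(i) For every STORM, every complex and every $T\ge1$,*

$$W_j(T,\nu+8)\le C(H+d)\,\Lambda_{K,j}(n,T).$$

*(ii) There is one STORM $\theta^\star$, with $H$ and $d$ depending only on $K$, for which the following holds. For every $r$ there is $C'=C'(K,r)$ such that, for all $n,T\ge C'$, some clique complex of order $K$ on $n$ nodes satisfies*

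$$W_j^\varepsilon(T,r)\ge\Lambda_{K,j}(n,T)/C'$$

*for all $j<K$, all $0\le\varepsilon<1$ and every orientation.*

*(iii) On the same complexes, $W_j(T,r)\ge\Lambda_{K,j}(n,T)/C'$ for almost every $\theta$ with $H,d$ as in Theorem 1(ii).*

Thus, at any fixed radius $r\ge\nu+8$, the worst-case width is $\Theta(\Lambda_{K,j})$. For $K=1$, replacing edge states by node states costs $\Theta(\min\{T,n\})$. For $K=2$ there are three regimes.

Table 1: Worst-case width needed to simulate a constant-width STORM with triangles, up to constants.

| States allowed | $T\le\sqrt n$ | $\sqrt n\le T\le n^2$ | $T\ge n^2$ |
|---|---|---|---|
| Nodes | $T\sqrt n$ | $(nT)^{2/3}$ | $n^2$ |
| Nodes and edges | $T$ | $(nT)^{1/3}$ | $n$ |

The exponents come from three limits. The nodes supply about $nT$ values. A region with $s$ nodes can pass about $s^K$ values per step through its $(K-1)$-simplices, and it can store about $s^{K+1}$ values. The competitor has about $s^{j+1}$ sites there. Theorem 2 shows that a fixed STORM reaches the best balance of these limits and that no complex does better.

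**Finite precision.** The separation also holds for average prediction error, with no continuity assumption.

**Proposition 1 (Prediction error).** *On each complex of Theorem 2(ii) there is a distribution over input sequences and queried nodes for which the final output of $\theta^\star$ is uniform on $\{-1,1\}$ and the following holds. Every order-$j$ network of radius $r$, with $W$ bits per site and arbitrary maps, predicts this output with mean squared error at least $1-2C'W/\Lambda_{K,j}(n,T)$.*

A network with $o(\Lambda_{K,j})$ bits per site is therefore asymptotically no better than predicting zero.

## 5 Consequences for Node Forecasting

The proofs for this section are in Appendix D.

**Increasing the order.** When the competitor is itself a STORM, each order beyond edges gives a polynomial advantage even for short sequences.

**Corollary 1 (Strict hierarchy).** *Let $1\le j<K$ and fix a filter degree. There are a constant $T$ and complexes on $n$ nodes such that any STORM of that degree on the $j$-skeleton needs width $\Omega(n^{(K-j)/K})$ to match $\theta^\star$ within some $\varepsilon<1$ for $T$ steps.*

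**Contractive dynamics.** The time-uniform guarantees of Jebali et al. (2026) assume that each update contracts by a factor $q<1$ in the metric $\max_k\|\mathbf h^{(k)}-\mathbf h^{(k)\prime}\|_F+\lambda\max_k\|\mathbf c^{(k)}-\mathbf c^{(k)\prime}\|_F$, for some $\lambda>0$. This assumption limits the value of memory.

**Corollary 2 (Contractive collapse).** *Under this assumption, let $0<\varepsilon<1$ and $T_\varepsilon=\lceil\log(C_0n^{K+1}/\varepsilon)/\log(1/q)\rceil$, where $C_0\ge1$ is a suitable constant depending on the model and $\lambda$. An order-$j$ network of radius $\nu+8$ and width at most $C(H+d)\Lambda_{K,j}(n,T_\varepsilon)$ matches STORM within $\varepsilon$ at all times.*

Since $\Lambda_{K,K-1}\le T$, removing the top-order states then costs only a logarithmic factor when $q$ and $\lambda$ are fixed.

**What a large advantage requires.** Three elementary observations complement the lower bounds.

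**Proposition 2.** *At radius $\nu+2$ and for every $T$:*

*(a) If (2) is replaced by the linear update $\mathbf h_t=\mathbf G_o$, then $W_0\le2H$.*

*(b) If the underlying graph is $D$-degenerate, then $W_0\le2^{D+1}H$.*

*(c) If $H_K(\mathcal K;\mathbb R)=0$, then $W_{K-1}\le4H$.*

An unbounded advantage thus needs both nonlinear recurrence and dense regions. An unbounded advantage over order $K-1$ also needs top-dimensional homology. On networks of bounded degeneracy, such as planar road networks, only a constant factor of memory is at stake.

## 6 Conclusion

With node-only data, higher-order states provide local storage and routes by which information reaches it. For almost all weights, their value on a given complex is measured by a flow density. Their largest possible value is $\Lambda_{K,j}(n,T)$. Unrestricted graph rules can reproduce simplicial recurrent dynamics, and these results determine how much state they need.

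# Appendix

## A Storage and Queries

We use four classical facts.

- **Menger.** In a finite digraph, the maximum number of vertex-disjoint paths between two sets equals the minimum number of vertices meeting all such paths.
- **Tietze.** A continuous map from a closed subset of $\mathbb R^a$ to $\mathbb R^b$ extends continuously to $\mathbb R^a$.
- **Borsuk–Ulam.** A continuous map from the boundary of a centered cube in $\mathbb R^m$ to $\mathbb R^{m-1}$ takes the same value at some pair $\pm\xi$.
- **Analytic zero sets.** A nonzero real-analytic function on $\mathbb R^a$ vanishes only on a null set, which is countable if $a=1$.

The first lemma is Whitney's projection argument; see Sauer et al. (1991).

**Lemma A.1 (Compression).** *Let $E\subset\mathbb R^M$ be compact and contained in a locally Lipschitz image of $\mathbb R^m$. Then there are continuous maps $\mathbb R^M\to\mathbb R^{2m+1}\to\mathbb R^M$ whose composition is the identity on $E$.*

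*Proof.* The unit directions between distinct points of the image form a locally Lipschitz image of an open subset of $\mathbb R^{2m}$. If $M>2m+1$, they cannot cover the unit sphere. Projection along a missing direction is injective on the image. Repeating this, or padding with zeros if $M\le2m+1$, gives a linear map to $\mathbb R^{2m+1}$ that is injective on $E$. Its inverse on the image of $E$ is continuous by compactness and extends by Tietze's theorem. ∎

We call the resulting $2m+1$ numbers a *code*.

**Lemma A.2 (Assembly).** *Suppose that at each time $t\le T$ every site is assigned at most $W$ numbers, initially zero, such that:*

1. *the STORM state of each simplex is a continuous function of the numbers at sites within distance $r_0$;*
2. *the numbers at each site are a continuous function of its previous numbers and of the previous STORM states and current inputs within distance $r_0+\nu$.*

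*Then $W_j(T,2r_0+\nu)\le W$.*

*Proof.* A site recovers the previous states it needs by property 1 and then applies property 2. A node recovers its own state by property 1 and applies the readout. ∎

In particular, the joint state of a group of simplices can be stored as a code, spread over sites within distance $r_0$ of every member of the group.

The next lemma combines the light-cone argument of distributed computing, also used by Rohatgi et al. (2024), with the antipodal argument of DeVore et al. (1989).

**Lemma A.3 (Queries).** *Let $p(\xi)$ be an input history of length $T_0$, depending continuously on $\xi$ in the boundary of a centered cube in $\mathbb R^m$. Let $q_1,\dots,q_m$ be fixed continuations of length $2K+2$, and let $v_1,\dots,v_m$ be anchors of simplices in $R$. Write $y_i(\xi)$ for STORM's final output at $v_i$ on $(p(\xi),q_i)$. If $\max_i|y_i(\xi)-y_i(-\xi)|>2\varepsilon$ for every $\xi$, then*

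$$W_j^\varepsilon(T_0+2K+2,r)\ge\frac m{|N_j(R,(2K+3)r)|}.$$

*Proof.* An order-$j$ network performs $2K+2$ updates and one readout after time $T_0$. Its final output at $v_i$ therefore depends on $\xi$ only through its state $Z(\xi)$ on $N_j(R,(2K+3)r)$ at time $T_0$. If $Z$ has fewer than $m$ coordinates, then $Z(\xi)=Z(-\xi)$ for some $\xi$. The network gives the same $m$ answers on these two histories, so some answer has error greater than $\varepsilon$. ∎

## B Flow Law Proof

### B.1 Upper bound

**Lemma B.1 (Cuts bound dimension).** *For $t\le T$, the possible joint states of a set $R$ at time $t$ form a compact subset of a locally Lipschitz image of $\mathbb R^m$, with $m\le C(H+d)\kappa_{\nu T}(R)$.*

*Proof.* Divide each STORM step into $\nu$ rounds. In the first, nodes read their inputs. The next $K$ rounds compute the lifts. The last $2P+1$ rounds compute the products of boundary matrices in (1), one factor per round, and end with the cell update.

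Each simplex holds a register of at most $C(H+d)$ numbers in each round. The registers are indexed by the time-expanded Hasse diagram of length $\nu t$. At a non-source, the register is a locally Lipschitz function of the registers at its in-neighbors. In the first round it is constant.

By Menger's theorem, a set $U$ of $\kappa_{\nu t}(R)$ vertices meets every path from a source to $R\times\{\nu t\}$. Call a vertex *separated* if every path from a source to it meets $U$. A separated vertex outside $U$ is not a source, and all its in-neighbors are separated. By induction on the round, every separated register is a locally Lipschitz function of the registers on $U$. This includes the registers on $R\times\{\nu t\}$. Compactness follows from compactness of the input set. ∎

*Proof of Theorem 1(i).* We adapt the ball-growing procedure of Awerbuch & Peleg (1990). Write $S_\alpha=N_j(\{\alpha\},r)$, which is nonempty.

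**Step 1: Groups.** Choose an unassigned simplex $\alpha_0$ and set $Y_0=S_{\alpha_0}$. Define

$$R_i=\{\text{unassigned }\alpha:S_\alpha\cap Y_i\ne\emptyset\},\qquad Y_{i+1}=N_j(R_i,r).$$

Stop at the first $i$ with $|Y_{i+1}|\le\gamma|Y_i|$. There are at most $n^K$ sites, so $i\le K\log_\gamma n$. Declare $R_i$ a group with *store* $Y_i$, mark its members as assigned, and repeat.

Each group contains its seed $\alpha_0$, so the procedure terminates. Every simplex left unassigned has $S_\alpha\cap Y_i=\emptyset$, and later stores are unions of such sets. Hence the stores are disjoint. By induction, $Y_i$ and $R_i$ lie within distances $(2i+1)r$ and $(2i+2)r$ of $\alpha_0$, respectively.

**Step 2: Codes.** By the definition of $\rho_j$,

$$\kappa_{\nu T}(R_i)\le\rho_j(\nu T,r)\,|Y_{i+1}|\le\gamma\rho_j(\nu T,r)\,|Y_i|.$$

Lemmas B.1 and A.1 give a code for the state of $R_i$ at each time. Spread evenly over $Y_i$, it uses at most $C\gamma(H+d)\rho_j(\nu T,r)$ numbers per site. Apply Lemma A.2 with $r_0=(4K\log_\gamma n+3)r$. ∎

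### B.2 Lower bound for almost all weights

**Setting.** Fix $\mathcal K$, $T$ and $R$ with $m=\kappa_T(R)\ge1$. There are countably many choices, so it suffices to exclude a null set of weights for each.

Take $m$ disjoint paths and delay them by $K+1$ steps. They now occupy times between $K+2$ and $T_0=T+K+1$. Path $l$ starts at a source $(w_l,s_l)$ and ends at a simplex $\alpha_l\in R$ with anchor $v_l$. Put $T_1=T_0+2K+2=T+3K+3$.

Call the first input feature *data* and the second *control*. Consider one history $p$ of length $T_0$ and $m$ continuations $q_1,\dots,q_m$ up to time $T_1$. The run on $(p,q_i)$ is *branch* $i$. Let $\xi_l$ be the data coordinate of $p$ at $(w_l,s_l)$.

*Proof of Theorem 1(ii).*

**Step 1: Clamp patterns.** A *pattern* $\pi$ replaces the clamp, at each simplex, channel and time $t\le T_1$, by the constant $\tau_{\min}$, the identity, or the constant $\tau_{\max}$. There are finitely many patterns. Since softplus is positive, each gives a model whose outputs $y^\pi$ are analytic for all real weights and inputs. Define

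$$J_\pi(\theta,p,q_1,\dots,q_m)=\det\left(\frac{\partial y^\pi_{v_i,T_1}(p,q_i)}{\partial\xi_l}\right)_{i,l\in[m]}.$$

Steps 2–4 show that $J_\pi\not\equiv0$ for every $\pi$, by finding one point where it is nonzero.

Fix $\pi$, and choose weights with $\mathbf G_i=\mathbf G_\tau=0$ and $\mathbf G_z=1$. Every hidden coordinate then has the form

$$h=\eta\,\sigma(G_o),$$

where $\eta=\tanh c>0$. The factor $\eta$ depends on the simplex, time and channel through $\pi$. It does not depend on the inputs, the branch or the remaining weights.

**Step 2: Rationally independent labels.** We use the following standard fact (cf. Sussmann, 1992). If $a_1,\dots,a_N$ are nonzero with distinct absolute values, then $1,\sigma(\mu a_1),\dots,\sigma(\mu a_N)$ are linearly independent functions of $\mu$. Indeed, $\sigma(x)=1-\sigma(-x)$ reduces this to negative $a_i$, and then $\sigma(\mu a_i)\sim e^{\mu a_i}$ decay at distinct rates as $\mu\to\infty$.

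Reserve one hidden channel $u$. At nodes, its output-gate pre-activation is $\mu_0$ times the control input. At order $k\ge1$ it is $\mu_k\mathbf B_k^\top u^{(k-1)}_{t-1}$. For a $k$-simplex $\alpha$ and $s\ge1$, the value $u_{\alpha,s+k}$ depends on the inputs only through the controls at time $s$.

A *slot* is either a time $s\le T_0$, or a time $s>T_0$ together with a branch. For each slot and each $k$-simplex $\alpha$ with $s+k\le T_1$, call $u_{\alpha,s+k}$ a *label*. We make all labels linearly independent over $\mathbb Q$.

Choose the controls positive and distinct over all nodes and slots. Suppose that the labels of orders below $k$ are independent. Each label of order $k$ is $\eta\,\sigma(\mu_ka)$, where $a$ is a control if $k=0$, and otherwise a signed sum of the labels of its facets in the same slot. These numbers $a$ are nonzero and have distinct absolute values, since different simplices or slots involve different sets of independent labels.

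Consequently, a rational relation involving a label of order $k$ is a nonzero analytic function of $\mu_k$. There are countably many relations, and each has countably many zeros. Choose $\mu_k$ outside all of them and continue.

**Step 3: Algebraically independent gains.** Let $\chi=4K+8$ and $\mathbf A=\mathbf I+\mathbf D$. Use $\chi^2$ further channels $h^{ab}$, for $a,b\in[\chi]$, with output-gate pre-activations

$$G^{ab}_{\alpha,t}=\lambda_{ab}\,u_{\alpha,t-1}+\delta\Big(\sum_\beta A_{\alpha\beta}\sum_{a'}h^{a'a}_{\beta,t-1}+x^{\rm data}_{\alpha,t}\Big).$$

The data term is present only at nodes. Channel $(a,b)$ receives on color $a$ and sends on color $b$. The readout is $\sum_{a,b}h^{ab}$.

Writing a dot for $\partial/\partial\xi_l$, on each branch we have

$$\dot h^{ab}_{\alpha,t}=\delta\,g^{ab}_{\alpha,t}\Big(\sum_\beta A_{\alpha\beta}\sum_{a'}\dot h^{a'a}_{\beta,t-1}+\mathbf 1\{(\alpha,t)=(w_l,s_l)\}\Big),\tag{3}$$

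with *gains* $g^{ab}_{\alpha,t}=\eta\,\sigma'(G^{ab}_{\alpha,t})$. Thus the entries of column $l$ are $\delta^{T_1-s_l+1}$ times fixed polynomials in the gains at times $t\ge K+2$. At those times $u_{\alpha,t-1}$ is a label.

Divide $J_\pi$ by these powers of $\delta$ and let $\delta\to0$. The limit is a polynomial $Q$, with one variable for each channel $(a,b)$ and label $u$, evaluated at

$$\eta\,\sigma'(\lambda_{ab}u)=\eta\,\frac{E_{ab,u}}{(1+E_{ab,u})^2},\qquad E_{ab,u}=e^{\lambda_{ab}u}.\tag{4}$$

Two branches share a variable exactly when its label belongs to a slot $s\le T_0$. In particular, they share no variables at times $t\ge T_0+K+2$.

By Step 2, distinct monomials in the $E_{ab,u}$ are exponentials of distinct linear forms in $(\lambda_{ab})$. They are therefore linearly independent, so the functions $E_{ab,u}$ are algebraically independent over $\mathbb R$. The functions (4) are also algebraically independent, since each is a nonconstant rational function of its own $E_{ab,u}$.

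If $Q$ is a nonzero polynomial, the limit is thus nonzero for some $(\lambda_{ab})$. It follows that $J_\pi\ne0$ for small $\delta\ne0$.

**Step 4: Routing without interference.** We show that $Q\ne0$ by assigning zeros and ones to its variables. Extend path $l$ so that it waits at $\alpha_l$ until time $T_0+K+2$, then descends through facets to $v_l$, and waits there until $T_1$. The extended paths are disjoint up to time $T_0+K+2$.

Consider a transition $t\to t+1$ with $t+1\le T_0+K+2$. Its moves $\beta_l\to\beta_l'$ have distinct origins and distinct destinations. Two different moves *conflict* if $\mathbf A$ has a nonzero entry between the origin of one and the destination of the other.

A conflict requires these two simplices to be equal, or one to be a facet of the other. Every simplex has at most $K+1$ facets, so any $N$ moves have at most $(2K+3)N$ conflicts. Every subgraph of the conflict graph therefore has a vertex of degree at most $4K+6$. Greedy coloring gives a proper coloring of the moves with colors in $[\chi-1]$.

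At each of its vertices, a path now *uses* the channel $(a,b)$ given by the colors of its incoming and outgoing moves. At its start, take $a=\chi$, a color on which no path sends. Give color $1$ to all moves after time $T_0+K+2$, and take $b=1$ at time $T_1$.

Up to time $T_0+K+1$, on every branch, set the gains of all used channels to one. From time $T_0+K+2$ on, set to one on branch $i$ only the gains used by path $i$. Set all other gains to zero. This is consistent with the sharing of variables in Step 3.

Now apply (3) with the factors $\delta$ removed. The derivative with respect to $\xi_l$ follows path $l$ with value $\pm1$. It cannot enter another path, because moves of the same color do not conflict. At time $T_0+K+2$ it vanishes on every branch except branch $l$. The resulting matrix is diagonal with entries $\pm1$. Hence $Q\ne0$, and $J_\pi\not\equiv0$.

**Step 5: Return to STORM.** By analyticity, for almost every $\theta$ none of the functions $J_\pi(\theta,\cdot)$ vanishes identically. Fix such a $\theta$.

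For each $\pi$, the inputs on which STORM and the pattern model have identical states form a closed set. These finitely many sets cover the input cube, so one contains an open box $U_{\rm past}\times U_{\rm future}$. For its pattern, $J_\pi(\theta,\cdot)$ is nonzero somewhere in $U_{\rm past}\times U_{\rm future}^m$.

At that point, fix the continuations and all coordinates of $p$ except $\xi_1,\dots,\xi_m$. By the inverse function theorem, STORM's $m$ outputs are injective in $\xi$ on a small closed cube around the point. Translate its center to zero. By compactness, the outputs at opposite boundary points differ by more than $2\varepsilon$ in maximum norm, for some $\varepsilon>0$.

Lemma A.3 gives $W_j^\varepsilon(T_1,r)\ge\kappa_T(R)/|N_j(R,(2K+3)r)|$. Choosing a maximizing $R$ completes the proof. ∎

## C Order–Width–Time Law Proof

### C.1 Upper bound

Fix a real number $s\ge1$. Call a node *heavy* if at least $s^{j+1}/(j+1)!$ sites lie within distance one of it. Call a simplex *light* if it has no heavy vertex. Faces of light simplices are light.

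**Lemma C.1 (Light simplices).** *For $k>j$, the light $k$-simplices can be assigned to their $j$-faces with at most $s^{k-j}$ assigned to each face.*

*Proof.* We claim that every nonempty family of light $k$-simplices has a $j$-face lying in at least one but fewer than $s^{k-j}$ members. Given the claim, assign those members to that face, delete them, and repeat. No face is used twice.

Suppose the claim fails, and let $\mathcal L$ be the complex generated by the family. The members containing any given $j$-face of $\mathcal L$ span at least $s$ further vertices. Every simplex of $\mathcal L$ of order at most $j$ lies in such a face, so it can be extended within $\mathcal L$ by at least $s$ different vertices.

Start from a vertex $v$ of $\mathcal L$ and add $j+1$ vertices successively. There are at least $s^{j+1}$ ways to do so. The added vertices form at least $s^{j+1}/(j+1)!$ distinct $j$-simplices, all within distance one of $v$. Thus $v$ is heavy, a contradiction. ∎

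*Proof of Theorem 2(i).*

**Step 1: Light simplices below the top order.** Store the state of each at the simplex itself if it is a site, and otherwise at the face given by Lemma C.1. Each site serves at most $Ks^{K-1-j}$ such simplices.

**Step 2: Light top-order simplices.** Storing their states by Lemma C.1 costs at most $2Hs^{K-j}$ numbers per site. There is also a second method.

At order $K$, every term of (1) except the first begins with $\mathbf B_K^\top$. Hence the four pre-activations together have the form

$$\mathbf h^{(K)}_{t-1}\mathbf\Theta+\mathbf X^{(K)}_t\mathbf\Theta'+\mathbf B_K^\top\mathbf M_t+\mathbf 1\mathbf b^\top.$$

Here $\mathbf M_t$ has $4H$ entries per $(K-1)$-simplex, computable from previous states and current inputs within distance $\nu$. The state of a $K$-simplex is therefore a continuous function of the histories of $\mathbf M$ and $\mathbf X^{(K-1)}$ on its facets.

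Let the site serving each light $(K-1)$-simplex record these histories. This costs at most $(4H+d)Ts^{K-1-j}$ numbers per site. Use the cheaper of the two methods.

**Step 3: The remaining simplices.** Choose a maximal set of heavy nodes at pairwise distance at least three, and call them centers. Every simplex that is not light is within distance three of a center. Assign it to one.

The joint state of a center's group is a locally Lipschitz function of at most $ndT$ inputs. By Lemma A.1 it has a code of length $2ndT+1$. Spread this code over the sites within distance one of the center. These sets of sites are disjoint, so the cost is at most $C(1+ndT/s^{j+1})$ per site.

**Step 4: Optimization.** Lemma A.2 applies with $r_0=4$ and gives

$$W_j(T,\nu+8)\le C(H+d)\Big(s^{K-1-j}\min\{T,s\}+\frac{nT}{s^{j+1}}\Big).$$

The choices $s=n^{1/K}$ and $s=(nT)^{1/(K+1)}$ give the first two terms of $\Lambda_{K,j}$. For the third, store every simplex of order above $j$ at any of its $j$-faces. A site then serves at most $1+Kn^{K-j}$ simplices. ∎

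### C.2 One fixed STORM

We construct a random-access memory that is written and queried through node inputs. Its only operation is

$$F(z,g)=\frac{\sigma(z+g)+\sigma(z-g)-2\sigma(z)}{\sigma(2)+\sigma(0)-2\sigma(1)}.$$

The denominator is nonzero because $\sigma$ is strictly concave on $[0,\infty)$. The function $F$ is odd in $z$ and even in $g$, and

$$F(z,0)=0\ \text{ for all real }z,\qquad F(z,\pm1)=z\ \text{ for }z\in\{-1,0,1\}.\tag{5}$$

A *register* is a scalar signal on the simplices of one order, initially zero. A *program* is a finite set of registers, each updated as $F(\ell,\ell')$. The arguments $\ell,\ell'$ are affine combinations of previous registers, their images under $\mathbf B_k$ or $\mathbf B_k^\top$, and, at nodes, the current inputs.

**Lemma C.2 (Exact implementation).** *Every program is implemented exactly by a STORM whose weights do not depend on the complex.*

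*Proof.* Set $\mathbf G_i=\mathbf G_\tau=0$. The input gate is $1/2$, and the forget gate is a constant $f\in(0,1)$. If $\tanh\mathbf G_z$ equals $1/2$ at time one and $(1-f)/2$ afterwards, then $\mathbf c_t=1/4$ for all $t\ge1$.

To arrange this, reserve at each order a channel with $G_o=0$, and make $\mathbf G_z$ affine in its previous value. By induction, this channel equals zero at time zero and $\frac12\tanh\frac14$ afterwards, so both required values can be prescribed.

Now $\mathbf h_t=\tanh(\frac14)\,\sigma(\mathbf G_o)$ for $t\ge1$. Each register is a fixed linear combination of three hidden channels, whose pre-activations are available in (1). ∎

**The program.** Put $M=2K+1$. The *colors* are the residues modulo $M$ and the symbols $\mathsf{src},\mathsf{wr},\mathsf q_0,\dots,\mathsf q_K$. A node input has one data coordinate and one indicator coordinate $x^i$ for each color $i$.

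At each time the indicators will encode a *marking*: a coloring of some nodes in which adjacent nodes never share a color. A simplex has *type* $I$ if all its vertices are colored and their set of colors is $I$.

For $1\le|I|\le K+1$, define a register $e_I$ of order $k=|I|-1$ by

$$e_{\{i\}}\leftarrow F(x^i,1),\qquad e_I\leftarrow F\big(\mathbf B_k^\top e_{I\setminus\{i\}},\ \mathbf B_k^\top e_{I\setminus\{i'\}}\big),$$

where $i\ne i'$ are fixed elements of $I$. A simplex has at most one facet of any given type. It has facets of both types $I\setminus\{i\}$ and $I\setminus\{i'\}$ exactly when it has type $I$. By induction and (5),

$$e_I(t)=\pm1\text{ on simplices of type }I\text{ at time }t-|I|+1,\text{ and }0\text{ elsewhere}.\tag{6}$$

Here no node is marked before time one.

Write $[\ell,\ell']$ for the residues of $\ell,\dots,\ell'$. Put $I_{\rm wr}=[1,K]\cup\{\mathsf{wr}\}$ and $Q_k=\{\mathsf q_0,\dots,\mathsf q_k\}$. Introduce the following arrows between types:

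$$\begin{gathered}\{\mathsf{src}\}\to\{\mathsf{src},1\}\to\dots\to\{\mathsf{src},1,\dots,K\}\to[1,K]\to I_{\rm wr},\\ [\ell,\ell+K-1]\to[\ell,\ell+K]\to[\ell+1,\ell+K]\quad(\ell\bmod M),\\ Q_K\to Q_{K-1}\to\dots\to Q_0.\end{gathered}$$

Each listed type $I$ has a data register $z_I$ of order $|I|-1$. There is also a memory register $z_{\rm mem}$ of order $K$. The updates are

$$\begin{gathered}z_{\{\mathsf{src}\}}\leftarrow F(x^{\rm data},e_{\{\mathsf{src}\}}),\qquad z_{Q_K}\leftarrow F(z_{\rm mem},e_{Q_K}),\qquad z_{\rm mem}\leftarrow F(z_{\rm mem}+z_{I_{\rm wr}},1),\\ z_I\leftarrow F\Big(\sum_{I'\to I}\mathbf Dz_{I'},\ e_I\Big)\quad\text{for the other types},\end{gathered}$$

where $\mathbf Dz_{I'}$ is restricted to order $|I|-1$. The output is $z_{Q_0}$. Lemma C.2 turns this program into $\theta^\star$.

### C.3 Lower bound

*Proof of Theorem 2(ii).*

**Step 1: The complex.** Let $L$ be the least multiple of $M$ with $L\ge K(2K+3)r+K$. For positive integers $a,b,c$ with $c\le ab$, take disjoint layers

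$$V_0=[a]^K,\quad V_\ell=[a]\ \ (1\le\ell\le L),\quad V_{L+i}=[a]\times[b]\ \ (1\le i\le K),\quad V_{L+K+1}=[c].$$

Add the following edges.

- Join $u\in V_0$ to $u_i\in V_i$ for each $i\in[K]$.
- Join $V_\ell$ and $V_{\ell'}$ completely when $1\le\ell<\ell'<\ell+K$.
- For $1\le\ell\le L$, join vertices of $V_\ell$ and $V_{\ell+K}$ that have the same $[a]$-coordinate.
- Join $V_{L+1}$ and $V_{L+K+1}$ completely.

Adjacent vertices lie in different layers at most $K$ apart, so the clique complex has order $K$. Let $R$ consist of the $K$-simplices with one vertex in each of the last $K+1$ layers. We call them *cells*. There are $m=(ab)^Kc$ cells.

A site in $N_j(R,(2K+3)r)$ has its anchor in a layer of index at least $L+1-K(2K+3)r\ge K+1$. It therefore has no vertex in $V_0$. Hence

$$|N_j(R,(2K+3)r)|\le\big((L+K+1)ab\big)^{j+1}.\tag{7}$$

**Step 2: Transport.** Let $\xi\in[-1,1]^R$. Divide time into $b^Kc$ epochs of length $E=2L+3K+5$, one for each $(w,\iota)\in[b]^K\times[c]$. During this epoch, give $V_0$ the color $\mathsf{src}$, give $V_\ell$ the color $\ell\bmod M$ for $1\le\ell\le L$, and give $[a]\times\{w_i\}\subset V_{L+i}$ the color $i$.

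For $u\in[a]^K$, put $v_0=u$. For $1\le\ell\le L+K$, let $v_\ell$ be the marked vertex of $V_\ell$ whose $[a]$-coordinate is $u_i$, where $i\equiv\ell\pmod K$. The *chain* of $u$ is the following path in the Hasse diagram:

$$\{v_0\},\ \{v_0,v_1\},\ \dots,\ \{v_0,\dots,v_K\},\ \{v_1,\dots,v_K\},\ \{v_1,\dots,v_{K+1}\},\ \dots,\ \{v_{L+1},\dots,v_{L+K}\}.$$

After reaching order $K$, it alternately drops its oldest vertex and adds the next one. Its positions are numbered $0,\dots,K+2L+1$. Adding $\iota\in V_{L+K+1}$ to its last simplex gives a cell $\alpha$, and every cell arises from exactly one $(u,w,\iota)$. Hold the data input at $u$ equal to $\xi_\alpha$ throughout the epoch, and set the data inputs outside $V_0$ to zero.

Every simplex of a chain determines $u$, so the chains are disjoint. Moreover, every simplex whose type occurs in a chain belongs to some chain. For types containing $\mathsf{src}$ this follows from the edges at $V_0$. For the others, adjacent vertices with consecutive colors lie in consecutive layers, because $M=2K+1$. Their coordinates then determine a unique $u$.

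Incident simplices of these types determine the same $u$. Consequently, a chain simplex of type $I$ at a positive position is incident to exactly one simplex of a type $I'\to I$, namely its predecessor.

Count time from the start of the epoch. By (5) and (6), from time $K+2$ on, each $z_I$ of a chain type vanishes outside the simplices of type $I$. Let $\varphi=F(\cdot,1)$. By induction on $i$, from time $K+2+i$ until the epoch ends, position $i$ of the chain holds $\pm\varphi^{\circ(i+1)}(\xi_\alpha)$. The sign depends only on the orientations.

**Step 3: Writing.** At time $2L+2K+3$ of the epoch, and only then, give $\iota$ the color $\mathsf{wr}$. All chains have settled by this time.

By (6), $e_{I_{\rm wr}}$ is nonzero exactly $K$ steps later, and only on the cells of this epoch. One step after that, $z_{I_{\rm wr}}$ holds their data. At time $E$ the data enter $z_{\rm mem}$.

Each cell is written once. Its memory is zero beforehand and is updated by $\varphi$ afterwards. Thus, at time $T_0=Eb^Kc$, every cell $\alpha$ with $\xi_\alpha=\pm1$ holds $\xi_\alpha$ up to a fixed sign, whatever the other coordinates of $\xi$ are.

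**Step 4: Reading.** To query $\alpha$, color its vertices $\mathsf q_0,\dots,\mathsf q_K$, with $\mathsf q_0$ at its anchor. Set all other inputs to zero and hold this input for $2K+2$ steps.

By (6), from time $T_0+K+2$ on, each $z_{Q_k}$ is supported on the unique simplex of type $Q_k$. The stored value enters $z_{Q_K}$ at that time and descends one order per step. At time $T_0+2K+2$ the output at the anchor satisfies

$$y_\alpha(\xi)=\epsilon_\alpha\xi_\alpha\quad\text{whenever }\xi_\alpha=\pm1,\tag{8}$$

where $\epsilon_\alpha$ is a fixed sign.

Every boundary point of $[-1,1]^R$ has a coordinate equal to $\pm1$. Lemma A.3 and (7) therefore give, for every $\varepsilon<1$,

$$W_j^\varepsilon(T_0+2K+2,r)\ge\frac m{|N_j(R,(2K+3)r)|}\ge\frac{(ab)^{K-j-1}c}{(L+K+1)^K}.\tag{9}$$

**Step 5: Parameters.** Put

$$a=\Big\lfloor\Big(\frac n{L+K+2}\Big)^{1/K}\Big\rfloor,\qquad T'=\Big\lfloor\frac{T-3K-3}E\Big\rfloor.$$

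For $n,T\ge C'$, these are positive and within constant factors of $n^{1/K}$ and $T$.

If $T'\le a$, take $b=1$ and $c=T'$. The last numerator in (9) is $T'a^{K-j-1}$, which is comparable to the first term of $\Lambda_{K,j}$.

If $T'>a$, take $b=\min\{\lfloor(T'/a)^{1/(K+1)}\rfloor,\ a^{K-1}\}$ and $c=ab$. The numerator is $(ab)^{K-j}$, and

$$ab\ge\tfrac12\min\{(a^KT')^{1/(K+1)},\ a^K\}.$$

It is therefore at least a constant times the minimum of the other two terms.

In both cases $b^Kc\le T'$, so $T_0\le T-3K-3$. Also $c\le ab\le a^K$, so the complex has at most $(L+K+2)a^K\le n$ nodes. Add isolated nodes to reach $n$. Then the middle term of (9) is at least $\Lambda_{K,j}(n,T)/C'$. ∎

*Proof of Theorem 2(iii).* In each epoch, traverse every chain at unit speed, enter its cell, and wait there until $T_0$. The traversal fits within the epoch. Chains of one epoch are disjoint, cells are distinct, and no chain contains a cell. These paths are thus disjoint in the time-expanded diagram, and $\kappa_{T_0}(R)=m$. Theorem 1(ii) bounds $W_j(T,r)$ below by the middle term of (9). ∎

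*Proof of Proposition 1.* This is the usual random-access argument (cf. Nayak, 1999). Draw $\xi$ uniformly from $\{-1,1\}^R$ and query an independent uniform cell $\alpha$. By (8), the target is $\epsilon_\alpha\xi_\alpha$.

Put $N=|N_j(R,(2K+3)r)|$. As in Lemma A.3, the prediction is a function of $\alpha$ and a string $Z$ of $WN$ bits. Independence of the coordinates gives $\sum_\alpha I(\xi_\alpha;Z)\le WN\ln2$, with mutual information in nats. Pinsker's inequality gives $\mathbb E[\mathbb E(\xi_\alpha\mid Z)^2]\le2I(\xi_\alpha;Z)$. Hence the mean squared error is at least

$$1-\frac1m\sum_\alpha\mathbb E\big[\mathbb E(\xi_\alpha\mid Z)^2\big]\ge1-\frac{2WN\ln2}m\ge1-\frac{2C'W}{\Lambda_{K,j}(n,T)}.\qquad∎$$

## D Proofs of the Consequences

*Proof of Corollary 1.* Let the competitor have width $H'$. Apply Theorem 2(i) to it with orders $(j,j-1)$. It is reproduced by an order-$(j-1)$ network of constant radius and width $O((H'+d)T)$.

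Now take the complexes of Theorem 2(ii) for this radius, with $T=\lceil C'\rceil$. They require width $\Omega(\Lambda_{K,j-1}(n,T))$ at order $j-1$. All three terms of $\Lambda_{K,j-1}$ are at least $n^{(K-j)/K}$. Since $T$ and $d$ are constants, the claim follows. ∎

*Proof of Corollary 2.* All state entries are bounded by $(1-e^{-\Delta t/\tau_{\max}})^{-1}$, and there are at most $n^{K+1}$ simplices. By contraction, a run restarted from zero at least $T_\varepsilon$ steps ago has output within $C_0n^{K+1}q^{T_\varepsilon}\le\varepsilon$ of the true output.

Run two copies of the network from Theorem 2(i) for length $2T_\varepsilon$. Restart each every $2T_\varepsilon$ steps, with an offset of $T_\varepsilon$ between them, and read the older copy. That copy has either run since time one or run for at least $T_\varepsilon$ steps. Finally, $\Lambda_{K,j}(n,2T_\varepsilon)\le2\Lambda_{K,j}(n,T_\varepsilon)$. ∎

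*Proof of Proposition 2.* (a) We have $\mathbf B_1\mathbf B_2=\mathbf 0$, $\mathbf B_1\mathbf L_1^\uparrow=\mathbf 0$ and $\mathbf B_1\mathbf L_1^\downarrow=\mathbf L_0^\uparrow\mathbf B_1$. By (1), the node signals $(\mathbf h^{(0)},\mathbf B_1\mathbf h^{(1)})$ therefore satisfy a closed local recurrence driven by the inputs.

(b) Order the nodes so that each has at most $D$ later neighbors. Store each simplex at its first vertex, which then serves at most $2^D$ simplices. Apply Lemma A.2 with $r_0=1$.

(c) The columns of $\mathbf B_K$ are independent. A nonzero term in a nonzero maximal minor matches the $K$-simplices to distinct facets. Store each at its matched facet and apply Lemma A.2 with $r_0=1$. ∎

## E Limitations and Future Work

The results concern representation and state size. They do not show that training finds $\theta^\star$, and $T$ is the input length rather than the forecast step. The networks in the upper bounds need not be efficient or equivariant.

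Theorem 1 loses a logarithm in the radius, and we do not know whether this is necessary. Its tolerance $\varepsilon$ is not quantified, so the constant-error conclusions come from Theorem 2 and Proposition 1. Its width threshold is not optimized and exceeds the widths used in the STORM experiments.

The lower bounds use order-specific weights and cross-order coupling in the hidden branch. They therefore cover STORM's *hidden* and *both* configurations. Extending them to LightSTORM, which shares weights across orders, remains open.
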